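# Distribution-Free Learning of DNF Formulas under Random Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that DNF formulas can be learned with membership queries in polynomial time under a random perturbation of an *arbitrary, unknown* distribution. The learner sees samples from a distribution $D$, and is tested on a fresh sample whose bits have been flipped independently with a constant probability $p$. To our knowledge, only quasi-polynomial time was previously known for this problem. The result extends to correlated perturbations and to adaptive adversaries. For formulas of width $k$, the running time is $\mathrm{poly}(n,p^{-k},1/\varepsilon)$, and the hypothesis has no false negatives anywhere on the cube. Under two standard hardness assumptions, the factor $\log(1/p)$ in the exponent is necessary.

## 1 Introduction

Whether formulas in disjunctive normal form (DNF) can be learned efficiently has been a central question of learning theory since Valiant (1984). With membership queries, two extreme cases are understood. Under a bounded product distribution, the Harmonic Sieve of Jackson (1997) runs in polynomial time. Under arbitrary distributions, the problem is hard under plausible assumptions (Angluin & Kharitonov, 1995; Daniely & Shalev-Shwartz, 2016). Extending the positive result beyond product distributions is a long-standing problem; see Heidari & Khardon (2025).

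We study this problem in the spirit of smoothed analysis (Spielman & Teng, 2004). An adversary chooses any distribution $D$ of *centers* in $\{\pm1\}^n$, and a test point is a noisy copy of a random center. Jackson's algorithm can learn the target around any one center. However, $D$ may have exponentially many centers with nearly disjoint neighborhoods. The hypothesis must then work around centers that the learner never saw, without knowing the center and without further queries.

We obtain the following results.

1. For every $D$ and every constant noise rate, $s$-term DNF formulas are learnable in time $\mathrm{poly}(n,s,1/\varepsilon)$ (Sec. 3.1). The noise may be correlated across coordinates, and its law may change from one example to the next.
2. The centers need not be random. Against an adaptive adversary, the learner needs only polynomially many counterexamples, and their number does not depend on $n$ (Sec. 3.2).
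3. We derive two guarantees in the ordinary PAC model with queries, where the training and test distributions coincide (Sec. 3.3).
4. Assuming that one-way functions exist and that juntas are hard to learn, the exponent of the running time must grow as $\log(1/p)$ (Sec. 4). In terms of the width, this matches our upper bound.

### 1.1 Related Work

Jackson's algorithm rests on the search for large Fourier coefficients due to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Kalai, Samorodnitsky & Teng (2009) removed the queries for product distributions with randomly perturbed means, and asked whether smoothed analysis can go beyond product distributions. Feldman (2012) simplified both results.

Later work on non-product distributions has mostly assumed a graphical structure; see Table 1. Awasthi, Feldman & Kanade (2013) studied locally smooth distributions, which include our test distributions, and learned sparse polynomials and logarithmic-depth decision trees under them. For DNF formulas, the baseline under such distributions is to enumerate all short terms (Verbeurgt, 1990). With no assumption on the distribution, queries suffice to learn decision trees in polynomial time (Bshouty, 1995), and DNF formulas whose terms have equal length in quasi-polynomial time (Alman et al., 2025).

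**Table 1.** Learning polynomial-size targets, with the accuracy and the distribution parameters held constant.

| Work | Class | Distribution | Queries | Time |
|---|---|---|---|---|
| Jackson (1997) | DNF | bounded product | yes | polynomial |
| Heidari & Khardon (2025) | DNF | difference-bounded tree networks | yes | polynomial |
| Chandrasekaran & Klivans (2025) | $O(\log n)$-juntas | Markov fields with perturbed external field | no | polynomial |
| Chandrasekaran et al. (2026); Feng et al. (2026) | $\mathsf{AC}^0$ | high-temperature graphical models | no | quasi-polynomial |
| Enumeration | DNF | perturbation of any $D$ | no | $n^{O(\log n)}$ |
| **Corollary 3.1** | **DNF** | **perturbation of any $D$** | **yes** | **polynomial** |

We borrow three ideas. Our decoder evaluates a circuit at correlated points that are each uniformly distributed, as in program self-correction (Blum, Luby & Rubinfeld, 1993). That circuit is trained by the boosting argument of Trevisan, Tulsiani & Vadhan (2009) and Feldman (2012), and its guarantee is close to that of reliable DNF learning under the uniform distribution (Kalai, Kanade & Mansour, 2012). Our lower bound uses the signature technique of Angluin & Kharitonov (1995).

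### 1.2 Preliminaries: Perturbed Distributions

The target is a function $f\colon\{\pm1\}^n\to\{0,1\}$. A *term* is a conjunction of literals on distinct variables, and its *width* is the number of literals. A term is an *implicant* if $f=1$ on every point that satisfies it. Let $f_k$ be the disjunction of all implicants of width at most $k$. Then $f_k\le f$, with equality if $f$ is a DNF of width $k$. Throughout, $k\ge1$, $p\in(0,1/2]$ and $\varepsilon,\delta\in(0,1)$.

Let $N_p(x)$ be the law of $x$ after each bit is flipped independently with probability $p$, and let $N_p(D)\triangleq\mathbb E_{x\sim D}N_p(x)$. We allow more general noise. A distribution $\mu$ with full support is *$p$-smooth* if
$$
\mu_i(c\mid y)\triangleq \mathbb P_{Y\sim\mu}(Y_i=c\mid Y_{-i}=y_{-i})\ge p
\qquad\text{for all } i,\ c,\ y .
$$
Examples are $N_p(x)$ and Ising models with bounded local fields, whether or not they mix rapidly.

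**Definition 1.1 (Learning model).** Let $\mathcal P$ be an arbitrary unknown distribution over $p$-smooth distributions.

- During training, the learner may query $f$ at any point. It may also draw independent *sources* $(\mu,y)$, where $\mu\sim\mathcal P$ and $y\sim\mu$. The distribution $\mu$ is presented as a subroutine for $\mu_i(c\mid\cdot)$.
- The learner outputs a Boolean circuit $h$ with no oracle gates. It is tested on $y\sim\bar\mu\triangleq\mathbb E_{\mu\sim\mathcal P}\,\mu$, and receives only $y$.

The main case is $\mu=N_p(x)$ with $x\sim D$. Here $\bar\mu=N_p(D)$, and an unlabeled sample of $D$ provides a source. We count oracle calls, arithmetic on probabilities and draws of uniform random numbers at unit cost.

We use one algorithmic result.

**Theorem 1.1** (Goldreich & Levin, 1989; Kushilevitz & Mansour, 1993). *Given query access to $F\colon\{\pm1\}^m\to[-1,1]$, one can compute in time $\mathrm{poly}(m,1/\tau,\log(1/\delta))$ a list of parities that, with probability at least $1-\delta$, contains every parity $\chi$ with $|\mathbb E[F\chi]|\ge\tau$ under the uniform distribution.*

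## 2 Two Building Blocks

The learner works with random partial assignments whose law does not depend on $\mathcal P$. We first train a filter on these partial assignments, and then turn the filter into a classifier.

### 2.1 Restriction Filters

Let $q=2^{-b}$ be the largest power of two with $q\le p/2$, so that $p/4<q\le1/4$. A *seed* is a matrix $\omega\in\{\pm1\}^{n\times b}$. It defines a *restriction* $u=u(\omega)\in\{+1,-1,*\}^n$ by
$$
u_i\triangleq\begin{cases}\omega_{i1}&\text{if }\omega_{i2}=\dots=\omega_{ib}=1,\\ *&\text{otherwise.}\end{cases}
$$
For a uniform seed, the $u_i$ are independent and take each sign with probability $q$. We write $u\supseteq t$ if $u$ sets every literal of the term $t$ to true. This event is a subcube of seeds and has probability $q^{|t|}$.

Given a source $(\mu,y)$, we extend $u$ to a full assignment as follows.

**Definition 2.1 (Completion).** Let $r\triangleq\{i:u_i=y_i\}$ be the *agreement set*, and start from $z=y$.

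1. For each $i\notin r$ in decreasing order, resample $z_i$ from $\mu_i(\cdot\mid z)$.
2. For each $i\notin r$ in increasing order, set $z_i=-y_i$ if $u_i=-y_i$. If $u_i=*$, set $z_i=c$ with probability
$$
\frac{(1-q)\,\mu_i(c\mid z)-q\,\mathbb 1\{c=-y_i\}}{1-2q}. \tag{1}
$$

The two numbers in Eq. (1) sum to one, and they are nonnegative because $(1-q)p\ge q$. The output $z$ always extends $u$. Hence $f(z)=0$ proves that $u$ contains no implicant.

A *filter* is a circuit $R$ from seeds to $\{0,1\}$. It should reject restrictions that contain a short implicant, and accept those that have negative completions. We call $R$ *$\alpha$-sound* if, for a uniform seed,
$$
\mathbb P\big(R(\omega)=1\mid u(\omega)\supseteq t\big)\le\alpha
$$
for every implicant $t$ of width at most $k$. Its *miss rate* is
$$
\mathrm{miss}_\mu(R)\triangleq\mathbb P\big(f(z)=0,\ R(\omega)=0\big),
$$
where $y\sim\mu$ and the uniform seed $\omega$ are independent, and $z$ is the completion. We write $\mathrm{miss}_{\mathcal P}(R)$ for the average over $\mu\sim\mathcal P$.

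**Proposition 2.1 (Filter: learnability).** *For any $f$, any $\mathcal P$ and any $\alpha,\eta\in(0,1)$, one can compute in time $\mathrm{poly}(n,q^{-k},1/\alpha,1/\eta,\log(1/\delta))$ a filter $R$ that, with probability at least $1-\delta$, is $\alpha$-sound and satisfies $\mathrm{miss}_{\mathcal P}(R)\le\eta$. The algorithm draws $O(\eta^{-1}\log(2/\delta))$ sources.*

### 2.2 The Balanced Decoder

To classify $y$, we would like to show the filter a random subset of the literals of $y$. Such a restriction is biased toward $y$, so the guarantees of the filter say nothing about it. We cancel the bias by adding literals that are *false* at $y$, at the same rate. We then hold the true literals fixed and redraw the false ones many times.

Let $r(\omega)\triangleq\{i:u_i(\omega)=+1\}$. Let $\omega\odot y$ be the seed obtained by multiplying each $\omega_{i1}$ by $y_i$. The agreement set of $u(\omega\odot y)$ with $y$ is then $r(\omega)$.

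To draw a *bundle* $(\omega^1,\dots,\omega^M)$, first choose $r\subseteq[n]$ by including each index independently with probability $q$. Then choose the $\omega^j$ independently and uniformly, subject to $r(\omega^j)=r$. For every fixed $y$, each $\omega^j\odot y$ is exactly uniform. We define the *score*
$$
Z(y)\triangleq\mathbb E\prod_{j=1}^M\big(1-R(\omega^j\odot y)\big). \tag{2}
$$

**Proposition 2.2 (Score: separation).**

1. *If $R$ is $\frac1{2M}$-sound, then $Z(y)\ge q^k/2$ for every $y$ with $f_k(y)=1$.*
2. *For every filter $R$ and every $p$-smooth $\mu$,*
$$
\mathbb E_{y\sim\mu}\big[(1-f(y))\,Z(y)\big]\le\sqrt{1/M+\mathrm{miss}_\mu(R)} .
$$

The *decoder* stores $K=\lceil32q^{-2k}(n+\ln(2/\delta))\rceil$ independent bundles. On input $y$, it computes the average $\hat Z(y)$ of the product in Eq. (2) over these bundles, and outputs
$$
h(y)\triangleq\mathbb 1\{\hat Z(y)\ge q^k/4\}.
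$$

**Corollary 2.1 (Decoder: guarantee).** *Fix $R$. With probability at least $1-\delta$ over the bundles, both of the following hold.*

1. *If $R$ is $\frac1{2M}$-sound, then $h\ge f_k$ everywhere.*
2. *For all $p$-smooth $\mu$ simultaneously,*
$$
\mu(h=1,\ f=0)\le 8q^{-k}\sqrt{1/M+\mathrm{miss}_\mu(R)} . \tag{3}
$$

**Proof Sketch.** If $y$ satisfies a short implicant, then $r$ contains its variables with probability at least $q^k$. In that case every restriction of the bundle contains the implicant, and the filter is likely to reject them all. For negative points, Eq. (1) is chosen so that, given $r$, the completion is a sweep of Gibbs updates followed by the reverse sweep. This kernel is positive semidefinite, so a set of negative points with noticeable mass has negative completions with noticeable probability. The filter accepts most of the corresponding restrictions. Complete proofs are in Appendix B.

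## 3 Learning Guarantees

We now combine the two blocks. The proofs for this section are in Appendix C.

### 3.1 Random Sources

**Theorem 3.1 (Random sources: main guarantee).** *For every function $f$ and every $\mathcal P$, the algorithm runs in time $\mathrm{poly}(n,p^{-k},1/\varepsilon,\log(1/\del))$ and outputs a circuit $h$ such that, with probability at least $1-\delta$,*
$$
h\ge f_k\ \text{ everywhere}\qquad\text{and}\qquad\bar\mu(h=1,\ f=0)\le\varepsilon .
$$
*It draws $O(\varepsilon^{-2}(4/p)^{2k}\log(2/\delta))$ sources. In particular, it learns DNF formulas of width $k$, with any number of terms, to error $\varepsilon$.*

Long terms are rarely satisfied under a smooth distribution, which gives the result announced in the introduction.

**Corollary 3.1 (DNF formulas of any width).** *For every $\mathcal P$, the class of $s$-term DNF formulas is learnable to error $\varepsilon$ under $\bar\mu$ in time*
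$$
\mathrm{poly}(n,\log(1/\delta))\cdot(2s/\varepsilon)^{O(p^{-1}\log(1/p))}.
$$
*In particular, this holds under $N_p(D)$ for every $D$, given membership queries and unlabeled samples from $D$.*

**Remark 3.1 (What is not learned).** The mixture $\bar\mu$ is itself $p$-smooth, but its conditional probabilities involve the posterior of the center, which need not be efficiently computable. The algorithm never estimates them. It forms no model of $D$ and never denoises a test point.

### 3.2 Adversarial Sources

Eq. (3) holds for all smooth distributions at once. This leads to a smoothed analogue of learning with equivalence queries (Angluin, 1988). A *counterexample* to $h$ is a $p$-smooth $\mu$ with $\mu(h=1,f=0)>\varepsilon$, presented through samples and conditional probabilities. For independent noise, it is simply a center around which $h$ has too many false positives.

**Theorem 3.2 (Adversarial sources: counterexample bound).** *There is a learner that maintains a circuit $h$, and updates it after each counterexample in time $\mathrm{poly}(n,p^{-k},1/\varepsilon,\log(1/\delta))$. Against any adaptive adversary, with probability at least $1-\delta$, it always has $h\ge f_k$ and receives at most $256\,\varepsilon^{-2}q^{-2k}$ counterexamples.*

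For a DNF of width $k$, a hypothesis with no remaining counterexample has error at most $\varepsilon$ under *every* $p$-smooth distribution.

### 3.3 Identical Training and Test Distributions

The first consequence concerns unperturbed test points. The learner competes with the noise sensitivity of the target, in the manner of the smoothed benchmark of Chandrasekaran et al. (2024).

**Corollary 3.2 (Unperturbed test points).** *Let $f$ be an $s$-term DNF and let $D$ be arbitrary. Given queries and samples from $D$, one can compute in the time of Corollary 3.1 a randomized classifier whose error under $D$ is, with probability at least $1-\delta$, at most*
$$
\mathbb P_{x\sim D,\ y\sim N_p(x)}\big(f(x)\ne f(y)\big)+\varepsilon .
$$

The second consequence dispenses with unperturbed samples when the noise level varies across examples.

**Corollary 3.3 (Hidden centers).** *Let $D$ be arbitrary, and let $\tilde D\triangleq\mathbb E_\pi N_\pi(D)$ with $\pi$ uniform on $[p/2,p]$. Given queries and samples from $\tilde D$ only, $s$-term DNF formulas are learnable to error $\varepsilon$ under $\tilde D$ in time*
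$$
\mathrm{poly}(n,\log(1/\delta))\cdot(3s/\varepsilon)^{O(p^{-1}\log(1/(\varepsilon p)))} .
$$
*This is polynomial for constant $p$ and $\varepsilon$.*

## 4 The Price of Small Noise

The factor $p^{-O(k)}$ in Theorem 3.1 equals $(2^k)^{O(\log(1/p))}$. We show that this dependence on $p$ cannot be improved under the following assumptions.

**Assumption 4.1 (One-way functions).** There exist one-way functions secure against polynomial-size circuits.

**Assumption 4.2 (Hardness of juntas).** There is a constant $c_0>0$ with the following property. For every sufficiently large constant $w$, no algorithm running in time $m^{c_0w}$ learns all functions of $w$ out of $m$ variables from uniform labeled examples, to error $1/m$ with probability $2/3$.

The conjectured hardness of juntas goes back to Blum et al. (1993). The known algorithms, such as that of Valiant (2015), take time $m^{\Omega(w)}$.

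**Theorem 4.1 (Lower bound).** *Under Assumptions 4.1 and 4.2, there is a constant $c>0$ such that the following holds for every sufficiently small constant $p$. No algorithm with membership queries and samples from $D$ learns $s$-term DNF formulas of width $k$ under $N_p(D)$ for all $D$, to error $\varepsilon$ with probability $0.9$, in time*
$$
\big(ns2^k/\varepsilon\big)^{c\log_2(1/p)} .
$$

The proof is in Appendix D.

## 5 Discussion and Conclusion

**Access to the Sources.** Theorem 3.1 needs the centers, or more generally the conditional probabilities of each source, during training. Corollary 3.3 removes this requirement only for a random noise level, and is polynomial only at constant accuracy. We do not know a polynomial-time algorithm that uses only queries and samples from $N_p(D)$ at a fixed level, or from a general unknown smooth distribution. The obstacle lies in finding negative completions, since the decoder uses no information about the distribution.

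**Dependence on the Number of Terms.** In terms of $s$ alone, the optimal exponent lies between $\Omega(\log(1/p))$, under the assumptions of Sec. 4, and $O(p^{-1}\log(1/p))$. We leave this gap open.

**Conclusion.** A constant rate of input noise makes DNF formulas learnable with queries in polynomial time, whatever the underlying distribution. All of the Fourier analysis takes place on uniform seeds, so the data distribution needs no orthogonal basis, correlation decay or succinct description.

## A Notation

| Symbol | Meaning |
|---|---|
| $f_k$ | disjunction of the implicants of $f$ of width at most $k$ |
| $\mu$, $\bar\mu$ | a $p$-smooth distribution, and the test mixture |
| $\omega$, $u(\omega)$ | a seed and its restriction |
| $q$ | probability of each sign in a random restriction |
| $r$, $z$ | agreement set and completion |
| $R$, $Z$, $h$ | filter, score and hypothesis |
| $M$, $K$ | size of a bundle and number of stored bundles |

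## B Analysis of the Building Blocks

### B.1 Proof of Proposition 2.1

We first build a filter $A$ that makes queries to $f$, and then replace it by a circuit. Expectations are over a uniform seed unless stated otherwise.

**Step 1: A filter with queries.** Let
$$
G(\omega)\triangleq\mathbb P(f(z)=0\mid\omega),
$$
where the probability is over a random source and the randomness of the completion. Then $\mathrm{miss}_{\mathcal P}(R)=\mathbb E[G(1-R)]$ for every $R$.

Draw $J=\lceil4/\eta\rceil$ independent sources, and fix an independent random tape for the completion procedure of each. The $j$-th completion is then a deterministic function $z_j(\omega)$. Define
$$
A(\omega)\triangleq\max_{j}\ \mathbb 1\{f(z_j(\omega))=0\}.
$$
For fixed $\omega$, the probability over the sources and tapes that $A(\omega)=0$ is $(1-G(\omega))^J$. The expected miss rate of $A$ is therefore
$$
\mathbb E[G(1-G)^J]\le1/J\le\eta/4 .
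$$
By Markov's inequality, the miss rate is at most $\eta/2$ with probability at least $1/2$. Repeat the construction $\lceil\log_2(2/\delta)\rceil$ times, and let $A$ now denote the maximum of the resulting functions. With probability at least $1-\delta/2$,
$$
\mathbb E[G(1-A)]\le\eta/2 . \tag{4}
$$
Every completion extends $u(\omega)$, so $A(\omega)=0$ whenever $u(\omega)$ contains an implicant. We can evaluate $A$ at any seed using one query per stored source.

**Step 2: Removing the queries.** Let $\lambda=\eta/4$, and let $\tau$ be the largest power of two with $\tau\le\alpha\lambda q^k$. Start from $g\equiv0$ and repeat the following round.

1. Apply Theorem 1.1 to $A-g$ with threshold $\tau$, and add the function $\mathbb 1\{g\le\lambda\}$ to the resulting list.
2. For each $\varphi$ in the list, estimate $\mathbb E[(A-g)\varphi]$ to within $\tau/4$ by sampling.
3. If every estimate is below $3\tau/4$ in absolute value, stop. Otherwise choose a $\varphi$ whose estimate is not, let $\sigma$ be the sign of that estimate, and replace $g$ by $g+\sigma\tau\varphi/2$ clipped to $[0,1]$.

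Suppose that all searches and estimates succeed. At an update, we have $\sigma\,\mathbb E[(A-g)\varphi]\ge\tau/2$ and $|\varphi|\le1$. Clipping cannot increase $|A-g|$. Hence $\mathbb E(A-g)^2$ decreases by at least $\tau^2/2-\tau^2/4=\tau^2/4$, and there are at most $4/\tau^2$ updates.

We can therefore make the total failure probability of this step at most $\delta/2$ within the stated running time. Each update adds a polynomial number of gates to the circuit for $g$.

On termination,
$$
|\mathbb E[(A-g)\varphi]|\le\tau\quad\text{for every parity }\varphi\text{ and for }\varphi=\mathbb 1\{g\le\lambda\}. \tag{5}
$$
We output $R\triangleq\mathbb 1\{g>\lambda\}$.

**Step 3: Soundness.** Let $t$ be an implicant of width at most $k$. The indicator of the subcube $\{u\supseteq t\}$ is a convex combination of signed parities, and $A$ vanishes on this subcube. Eq. (5) thus gives $\mathbb E[g\,\mathbb 1\{u\supseteq t\}]\le\tau$. Since $g\ge0$,
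$$
\mathbb P(R=1\mid u\supseteq t)\le\frac{\tau}{\lambda q^k}\le\alpha .
$$

**Step 4: Miss rate.** By Eq. (5),
$$
\mathbb E[A(1-R)]\le\mathbb E[g\,\mathbb 1\{g\le\lambda\}]+\tau\le\lambda+\tau\le\eta/2 .
$$
Pointwise, $G(1-R)\le G(1-A)+A(1-R)$. Together with Eq. (4), this gives $\mathrm{miss}_{\mathcal P}(R)\le\eta$. ∎

### B.2 Recurrence of the Completion

**Lemma B.1.** *Let $\mu$ be $p$-smooth. Draw $y\sim\mu$ and a uniform seed independently, and let $r$ and $z$ be the agreement set and the completion. For any family $(W_r)_{r\subseteq[n]}$ of real functions on $\{\pm1\}^n$,*
$$
\mathbb E[W_r(y)\,W_r(z)]\ge\big(\mathbb E\,W_r(y)\big)^2 .
$$

*Proof.* For every fixed $y$, each index lies in $r$ independently with probability $q$. Thus $r$ is independent of $y$.

Condition on $(y,r)$. The variables $u_i$ for $i\notin r$ are independent. Each equals $-y_i$ with probability $q/(1-q)$ and $*$ with probability $(1-2q)/(1-q)$. The completion does not use $u_i$ until it visits $i$ in the second pass. Given everything before that visit, it therefore sets $z_i=c$ with probability
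$$
\frac{q\,\mathbb 1\{c=-y_i\}}{1-q}+\frac{1-2q}{1-q}\cdot\frac{(1-q)\,\mu_i(c\mid z)-q\,\mathbb 1\{c=-y_i\}}{1-2q}=\mu_i(c\mid z).
$$
Let $i_1<\dots<i_m$ be the indices outside $r$. We have shown that, given $r$, the point $z$ is obtained from $y\sim\mu$ by Gibbs updates at $i_m,\dots,i_1,i_1,\dots,i_m$.

The Gibbs update at $i$ acts on $L^2(\mu)$ as the conditional expectation $P_i$ given the other coordinates. This operator is self-adjoint and preserves means. With $Q\triangleq P_{i_1}\cdots P_{i_m}$, we get
$$
\mathbb E[W_r(y)W_r(z)\mid r]=\langle W_r,Q^*QW_r\rangle_\mu=\|QW_r\|_\mu^2\ge(\mathbb E_\mu QW_r)^2=(\mathbb E_\mu W_r)^2 .
$$
Averaging over $r$ and applying Jensen's inequality proves the claim. ∎

### B.3 Proof of Proposition 2.2

**Part 1.** Let $y$ satisfy an implicant $t$ with variable set $S$, where $|S|\le k$. We have $u(\omega^j\odot y)\supseteq t$ exactly when $r\supseteq S$, and this event has probability $q^{|S|}\ge q^k$.

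Conditioned on this event, each $\omega^j\odot y$ is a uniform seed conditioned on $u\supseteq t$. By soundness and a union bound, the filter rejects all $M$ seeds with conditional probability at least $1/2$. Hence $Z(y)\ge q^k/2$.

**Part 2.** For a uniform seed $\omega$, define
$$
H(y,r)\triangleq\mathbb P\big(R(\omega)=1\ \big|\ \{i:u_i(\omega)=y_i\}=r\big).
$$
The seeds of a bundle are independent given $r$, so $Z(y)=\mathbb E_r(1-H(y,r))^M$.

Apply Lemma B.1 with $W_r(y)=(1-f(y))(1-H(y,r))^M$. Since $0\le W_r(y)\le(1-H(y,r))^M$ and $0\le W_r(z)\le1-f(z)$,
$$
\big(\mathbb E_\mu[(1-f)Z]\big)^2\le\mathbb E\big[(1-H(y,r))^M\,(1-f(z))\big].
$$
Split the right-hand side according to the value of $R(\omega)$, where $\omega$ is the seed used in the completion. The case $R(\omega)=0$ contributes at most $\mathrm{miss}_\mu(R)$. Since $\mathbb E[R(\omega)\mid y,r]=H(y,r)$, the case $R(\omega)=1$ contributes at most
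$$
\mathbb E\big[H(y,r)(1-H(y,r))^M\big]\le1/M .
$$
Taking square roots completes the proof. ∎

### B.4 Proof of Corollary 2.1

For each $y$, Hoeffding's inequality gives
$$
\mathbb P\big(|\hat Z(y)-Z(y)|>q^k/8\big)\le2\exp(-Kq^{2k}/32)\le\delta e^{-n}.
$$
By a union bound, with probability at least $1-\delta$ we have $|\hat Z-Z|\le q^k/8$ on the whole cube. Assume this event.

If $R$ is $\frac1{2M}$-sound and $f_k(y)=1$, then Part 1 of Proposition 2.2 gives $\hat Z(y)\ge3q^k/8$, so $h(y)=1$. Conversely, $h(y)=1$ implies $Z(y)\ge q^k/8$. Eq. (3) now follows from Markov's inequality and Part 2 of Proposition 2.2. ∎

## C Proofs of the Learning Guarantees

In Secs. C.1 and C.2, we set
$$
\eta\triangleq\varepsilon^2q^{2k}/128\qquad\text{and}\qquad M\triangleq\lceil1/\eta\rceil,
$$
so that $8q^{-k}\sqrt{2\eta}=\varepsilon$. Note that $q^{-k}\le(4/p)^k\le p^{-3k}$.

### C.1 Proof of Theorem 3.1

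Apply Proposition 2.1 with soundness $1/(2M)$, miss rate $\eta$ and failure probability $\delta/2$. Build the decoder with failure probability $\delta/2$. Corollary 2.1 gives $h\ge f_k$. Averaging Eq. (3) over $\mu\sim\mathcal P$ and using the concavity of the square root,
$$
\bar\mu(h=1,\ f=0)\le8q^{-k}\sqrt{1/M+\eta}\le\varepsilon .
$$
The hypothesis consists of $KM$ copies of $R$ and a threshold computation. The bounds on the time and the number of sources follow from Proposition 2.1. ∎

### C.2 Proof of Theorem 3.2

Let $T=\lceil2/\eta\rceil$, and start from $R\equiv0$ and $h\equiv1$. Given a counterexample $\mu$, apply Proposition 2.1 with $\mathcal P$ concentrated on $\mu$. This yields a filter $R'$ that is $\frac1{2MT}$-sound and has $\mathrm{miss}_\mu(R')\le\eta/2$. Replace $R$ by $R\vee R'$, and rebuild the decoder.

Each call uses fresh randomness and has failure probability $\delta/(2T)$. With probability at least $1-\delta$, all calls in the first $T$ updates succeed. Assume this event.

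Since $\mu$ is a counterexample, Eq. (3) implies $\mathrm{miss}_\mu(R)>\eta$. For a uniform seed, we then have
$$
\mathbb P(R\vee R'=1)-\mathbb P(R=1)\ \ge\ \mathrm{miss}_\mu(R)-\mathrm{miss}_\mu(R\vee R')\ >\ \eta/2 .
$$
The acceptance probability cannot exceed one, so there are fewer than $2/\eta=256\,\varepsilon^{-2}q^{-2k}$ updates. By a union bound, $R$ remains $\frac1{2M}$-sound, and so $h\ge f_k$ throughout. ∎

### C.3 Proofs of Corollaries 3.1–3.3

**Corollary 3.1.** Under a $p$-smooth distribution, a literal is true with probability at most $1-p$ given any assignment to any set of other variables. A term of width greater than $k$ is thus satisfied with probability at most $e^{-pk}$.

For $k=\lceil p^{-1}\ln(2s/\varepsilon)\rceil$, this gives $\bar\mu(f=1,f_k=0)\le\varepsilon/2$. Apply Theorem 3.1 with accuracy $\varepsilon/2$. ∎

**Corollary 3.2.** Learn $h$ under $N_p(D)$. On input $x$, draw $y\sim N_p(x)$ and output $h(y)$. An error requires $f(y)\ne f(x)$ or $h(y)\ne f(y)$. ∎

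**Corollary 3.3.** Let $p'=\varepsilon p/6$. Noise at level $\pi$ followed by noise at level $p'$ is noise at level $\pi+p'(1-2\pi)$. The new level is uniform on an interval that has length at most $p/2$ and contains $[p/2+p',p]$. Hence $\tilde D$ and $N_{p'}(\tilde D)$ are within total variation distance $2p'/p=\varepsilon/3$.

Apply Theorem 3.1 with centers drawn from $\tilde D$, noise rate $p'$, accuracy $\varepsilon/3$ and $k=\lceil(2/p)\ln(3s/\varepsilon)\rceil$. Under $\tilde D$, false positives have probability at most $2\varepsilon/3$. False negatives have probability at most $se^{-pk/2}\le\varepsilon/3$, because $\tilde D$ is a mixture of $(p/2)$-smooth distributions. The running time is $\mathrm{poly}(n,(p')^{-k},1/\varepsilon,\log(1/\delta))$, as claimed. ∎

## D Proof of Theorem 4.1

Assumption 4.1 yields a stateless signature scheme that is existentially unforgeable under chosen-message attacks by polynomial-size circuits (Rompel, 1990; Goldreich, 2004, Ch. 6). We use $m$-bit messages and security parameter $m$. Fix a constant $a$ such that key generation and signing take time at most $m^a$, and verification is a circuit of fan-in two with $V\le m^a$ wires, including its inputs.

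Let $w=\lfloor\log_2(1/p)\rfloor$, where $p\le1/16$ is small enough for Assumption 4.2 to apply to $w$. Suppose that a learner as in the theorem exists. We use it to learn an unknown function $g$ of $w$ out of $m$ variables.

**The instance.** Generate a key pair. Regard $v\in\{\pm1\}^V$ as an assignment to the wires of the verification circuit, and let $x(v)$ be its message part. Call $v$ *valid* if it describes a correct, accepting computation. Invalidity is expressed by a DNF of width three with $O(V)$ terms. Hence
$$
F(v)\triangleq g(x(v))\ \vee\ \mathbb 1\{v\text{ is invalid}\}
$$
is a DNF of width at most $w$ with $2^w+O(V)$ terms.

Let $\ell$ be the least odd integer with $\ell\ge4(a+2)(\log_2m)/w$. The target $f$ has $n=\ell V$ variables, arranged in $V$ blocks of length $\ell$, and applies $F$ to the majorities of the blocks. It is a DNF with
$$
k=\ell w\le4(a+2)\log_2m+2w\qquad\text{and}\qquad s\le(2^w+O(V))\,2^k .
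$$
Set $\varepsilon=m^{-2}$. For all large $m$, we have $ns2^k/\varepsilon\le m^C$, where $C$ depends only on $a$.

To sample from $D$, draw a uniform message $x$, sign it, compute the valid assignment $v$, and repeat each bit $\ell$ times. Noise at rate $p$ changes the majority of a given block with probability at most
$$
2^\ell p^{\ell/2}\le p^{\ell/4}\le2^{-w\ell/4}\le m^{-(a+2)} .
$$
The noisy point $y$ therefore satisfies $f(y)=g(x)$ with probability at least $1-m^{-2}$.

**The simulation.** Produce each sample of $D$ from a labeled example $(x,g(x))$, and store that example. To answer a query, compute the vector $v$ of block majorities.

- If $v$ is invalid, answer $1$.
- If $v$ is valid and $x(v)$ has been stored, answer with the stored label.
- Otherwise, abort.

All answers are correct. An abort exhibits a valid signature on a new message. Since the learner runs in polynomial time, this happens with negligible probability.

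With probability $0.9-o(1)$, we thus obtain $h$ with error at most $m^{-2}$ under $N_p(D)$. To predict $g(x)$, sign and encode $x$ as above, add noise, and apply $h$. This randomized predictor has error at most $2m^{-2}$ on uniform inputs. Fixing its randomness at random gives error at most $1/m$, except with probability $2/m$.

Since $\log_2(1/p)\le2w$, the total running time is $m^{2Ccw+O(1)}$, where the $O(1)$ term does not depend on $p$. For $c=c_0/(4C)$ and sufficiently large $w$, this is less than $m^{c_0w}$, which contradicts Assumption 4.2. ∎
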